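# An Elementary Proof of the Duality Theorem for Coherent Generalized Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent generalized variational inference (CGVI) maximizes an expected payoff over the densities whose divergence from a prior is at most a given tolerance. The main theorem of Javeed, Kouri and Surowiec identifies the optimal value with a risk measure, reduces its computation to a two-dimensional convex program, and describes the optimal densities as subgradients. We give a short proof of this theorem in its full generality. On the epigraph of the divergence, both constraints of the problem are affine equations, and each can be removed by the same comparison of two slopes. This produces both multipliers directly. The only result quoted in the proof is that the disutility functional equals its biconjugate. As by-products, we obtain short proofs of the existence theorem for the penalized problem and of the large-data consistency theorem for CGVI.

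## 1. Introduction

Let $\Pi$ be a prior on a parameter space $\Theta$, let $\mathbb E$ denote expectation under $\Pi$, and let $M_N:\Theta\to\mathbb R$ be a payoff computed from $N$ observations. Generalized variational inference (GVI; Knoblauch et al., 2022) selects a density by solving

$$
\sup_{p\in\mathfrak D}\ \{\mathbb E[pM_N]-\sigma\Phi(p)\},\tag{1}
$$

where $\mathfrak D$ is the set of densities with respect to $\Pi$, $\Phi$ is a divergence and $\sigma>0$. Javeed, Kouri and Surowiec (2023), cited below as JKS, take $\Phi$ to be the conjugate of a disutility functional $\mathcal V$ and replace the penalty by a tolerance $\varepsilon>0$. The result is the CGVI problem

$$
\sup_{p\in\mathfrak D_\varepsilon}\mathbb E[pM_N],\qquad \mathfrak D_\varepsilon\triangleq\{p\in\mathfrak D\mid \Phi(p)\le\varepsilon\}.\tag{2}
$$

Their main theorem ("Existence of Variational Densities", JKS, Section 3.2) has three parts. The value of (2) equals both a risk measure $\mathcal R^\varepsilon(M_N)$ and the attained minimum of a convex function of two real variables. A solution exists exactly when $\mathcal R^\varepsilon$ has a subgradient at $M_N$ in the space of densities. Finally, every solution is a subgradient of $\mathcal V$ at a shifted and rescaled payoff.

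JKS argue by analogy with their treatment of (1). That treatment writes the conjugate of a sum as an infimal convolution over random variables and then uses monotonicity to reduce it to a scalar problem. They also use separate results on the conjugates and subdifferentials of the risk measures involved, together with the dual representation of coherent risk measures. To complete this route, one must justify the infimal convolution formula, the lower semicontinuity of $\mathcal R^\varepsilon$, and the attainment of the minimum.

For $\phi$-divergences, the two-dimensional formula is older; see Ahmadi-Javid (2012), Ben-Tal et al. (2013) and Shapiro (2017). Dommel and Pichler (2020, Th. 5.1) prove it by quoting a Lagrange multiplier theorem. The simplest approach we know works with the optimal value as a function of the constraint levels. Zhang et al. (2022) apply the Legendre transform twice to this function for Wasserstein balls, and Kuhn et al. (2024, Section 4) extend the strategy to $\phi$-divergences using finite-dimensional convex analysis. Divergences that need not be integrals are studied within the risk quadrangle by Rockafellar (2024) and Grechuk et al. (2026). For the penalized problem (1), see Ben-Tal and Teboulle (2007) and the explicit solutions of Westerhout and Nguyen (2026).

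Our proof starts from the observation that $\mathfrak D_\varepsilon$ is the cross-section of the convex set $\operatorname{epi}\Phi=\{(p,s)\mid\Phi(p)\le s\}$ given by the two affine equations

$$
\mathbb E[p]=1\qquad\text{and}\qquad s=\varepsilon .
$$

It therefore suffices to know how to remove one affine equation, which takes a few lines of arithmetic (Lemma 2). Applied to (2), the value-function approach would introduce a function of two variables, verify its concavity, place $(1,\varepsilon)$ in the interior of its domain, and obtain the multipliers from a subdifferentiability theorem. Two uses of Lemma 2 replace all of these steps. We need no infimal convolution, no compactness, and no semicontinuity of any functional other than $\mathcal V$. Infinite optimal values and zero multipliers are covered by the same argument.

The ingredients are classical. The slope comparison in Lemma 2 is the one-dimensional extension step of the Hahn–Banach theorem, which goes back to Helly (1912). It is also one step of Fourier–Motzkin elimination, which Basu et al. (2015, Section 5) used to prove Slater's theorem one multiplier at a time. The last step of our proof is ordinary complementary slackness. Our contribution is the reduction of the whole theorem to these ingredients.

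Section 2 fixes the setting and proves two lemmas. Section 3 proves the theorem, derives two further results of JKS, and gives examples that delimit the statement. In particular, the theorem is false for $\varepsilon=0$, although JKS define $\mathcal R^\varepsilon$ for that value as well.

## 2. Background

In this section, we state the assumptions and prove everything needed for the main result.

### 2.1 Notation and Assumptions

Let $(\Theta,\mathcal B,\Pi)$ be a probability space. Let $\mathcal L$ and $\mathcal M$ be vector spaces of random variables, identified when equal a.s. We assume that both contain the simple functions and that $pX$ is integrable for all $p\in\mathcal L$ and $X\in\mathcal M$. This covers both settings of JKS, namely Banach spaces with $\mathcal L=\mathcal M^*$ or with $\mathcal M=\mathcal L^*$. We set $\mathfrak D\triangleq\{p\in\mathcal L\mid p\ge0,\ \mathbb E[p]=1\}$.

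The disutility functional $\mathcal V:\mathcal M\to(-\infty,+\infty]$ satisfies:

- **(V1)** $\mathcal V$ is convex and $\sigma(\mathcal M,\mathcal L)$-lower semicontinuous;
- **(V2)** $\mathcal V(0)=0$, and $\mathcal V(X)>\mathbb E[X]$ for $X\ne0$;
- **(V3)** $X\le X'$ a.s. implies $\mathcal V(X)\le\mathcal V(X')$.

These are the hypotheses as JKS use them. The proof of their Proposition 1 relies on $\mathcal V(0)=0$ and on this direction of (V3), which is misprinted in their list of axioms.

For $p\in\mathcal L$, $Y\in\mathcal M$ and $\lambda\ge0$, define

$$
\Phi(p)\triangleq\sup_{Z\in\mathcal M}\{\mathbb E[pZ]-\mathcal V(Z)\},\qquad
(\lambda\Phi)^*(Y)\triangleq\sup_{p\in\operatorname{dom}\Phi}\{\mathbb E[pY]-\lambda\Phi(p)\},
$$

where $\operatorname{dom}\Phi=\{p\mid\Phi(p)<\infty\}$. Thus $0\Phi$ is read as the indicator function of $\operatorname{dom}\Phi$.

We quote the Fenchel–Moreau theorem (Ekeland and Temam, 1999, Ch. I, Props. 3.1 and 4.1): *a proper, convex, $\sigma(\mathcal M,\mathcal L)$-lower semicontinuous function on $\mathcal M$ equals its biconjugate with respect to this pairing.* We apply it only to $\mathcal V$. After scaling, it gives

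$$
(\lambda\Phi)^*(Y)=\lambda\mathcal V(\lambda^{-1}Y)\qquad\text{for }\lambda>0.\tag{3}
$$

The risk measures associated with $\mathcal V$ are

$$
\mathcal R(X)\triangleq\inf_{t\in\mathbb R}\{t+\mathcal V(X-t)\},\qquad
\mathcal R^\varepsilon(X)\triangleq\inf_{\lambda>0}\{\lambda\varepsilon+\lambda\mathcal R(\lambda^{-1}X)\}\quad(\varepsilon\ge0).
$$

By (V2), both vanish at $0$ and are at least $\mathbb E[X]$. For $F\in\{\mathcal V,\mathcal R,\mathcal R^\varepsilon\}$, the set $\partial F(X)\cap\mathcal L$ consists of those $p\in\mathcal L$ for which

$$
F(Y)\ge F(X)+\mathbb E[p(Y-X)]\qquad\forall\,Y\in\mathcal M.\tag{4}
$$

Taking $Y=0$ shows that this set is empty when $F(X)=+\infty$.

### 2.2 Cross-Sections of the Epigraph

Since $\Phi$ is a supremum of affine functions, $\operatorname{epi}\Phi\subset\mathcal L\times\mathbb R$ is convex, and so is its cross-section

$$
K\triangleq\{(p,s)\in\operatorname{epi}\Phi\mid\mathbb E[p]=1\}.
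$$

The first lemma translates the axioms into statements about these sets.

**Lemma 1.** *The following hold.*

1. *$\Phi\ge0$, $\Phi(1)=0$, and every $p\in\operatorname{dom}\Phi$ is nonnegative. In particular, $\mathfrak D_\varepsilon=\{p\mid(p,\varepsilon)\in K\}$.*
2. *There are $p_-,p_+\in\operatorname{dom}\Phi$ with $\mathbb E[p_-]<1<\mathbb E[p_+]$.*
3. *A pair $(p,s)\in\mathcal L\times\mathbb R$ lies in $K$ if and only if $\mathbb E[pY]\le s+\mathcal R(Y)$ for all $Y\in\mathcal M$.*

**Proof.** By (V2), $\Phi\ge-\mathcal V(0)=0$ and $\Phi(1)\le0$. For $t>0$, the variable $Z=-t\mathbf 1_{\{p<0\}}$ has $\mathcal V(Z)\le0$ by (V3), so $\Phi(p)\ge t\,\mathbb E[\max\{0,-p\}]$. Letting $t\to\infty$ proves Part 1.

By (3) and (V2), $\Phi^*(\pm1)=\mathcal V(\pm1)>\pm1$. Hence some $p_\pm\in\operatorname{dom}\Phi$ satisfy $\pm(\mathbb E[p_\pm]-1)>\Phi(p_\pm)\ge0$, which is Part 2.

With $Y=Z+t$, the condition in Part 3 says that $t(\mathbb E[p]-1)+\mathbb E[pZ]-\mathcal V(Z)\le s$ for all $t$ and $Z$. The supremum of the left side is $\Phi(p)$ if $\mathbb E[p]=1$, and $+\infty$ otherwise. ∎

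The second lemma supplies both multipliers.

**Lemma 2 (Removing One Equation).** *Let $C$ be a convex subset of a real vector space. Let $f$ and $g$ be real affine functions, and suppose that $g$ takes both positive and negative values on $C$. Then*

$$
\sup_{x\in C,\ g(x)=0}f(x)=\min_{\kappa\in\mathbb R}\ \sup_{x\in C}\ \{f(x)-\kappa g(x)\},
$$

*where the common value may be $+\infty$.*

**Proof.** Call the left side $r$. For every $\kappa$, the inner supremum is at least $r$, so we may assume $r<+\infty$. If $x,y\in C$ and $g(x)>0>g(y)$, then

$$
z=\frac{g(x)\,y-g(y)\,x}{g(x)-g(y)}
$$

lies in $C$ and has $g(z)=0$. Thus $r$ is finite and $f(z)\le r$, which rearranges to

$$
\frac{f(x)-r}{g(x)}\le\frac{f(y)-r}{g(y)}.
$$

Choose a real $\kappa$ between the supremum of the left side over $x$ and the infimum of the right side over $y$. Then $f-\kappa g\le r$ at every point of $C$ where $g\ne0$. Where $g=0$, the same bound holds by the definition of $r$. ∎

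## 3. Variational Inference as Two Cross-Sections

In this section, we prove the main theorem and then record two consequences. Following JKS, we call a solution of (2) a *variational density*.

### 3.1 Existence and Form of Variational Densities

**Theorem 3 (Duality and Variational Densities; JKS).** *Assume (V1)–(V3), and let $\varepsilon>0$ and $M_N\in\mathcal M$.*

1. *With values in $(-\infty,+\infty]$,*

$$
\mathcal R^\varepsilon(M_N)=\sup_{p\in\mathfrak D_\varepsilon}\mathbb E[pM_N]
=\min_{\mu\in\mathbb R,\ \lambda\ge0}\{\mu+\lambda\varepsilon+(\lambda\Phi)^*(M_N-\mu)\}.\tag{5}
$$

2. *The set of variational densities is $\partial\mathcal R^\varepsilon(M_N)\cap\mathcal L$. In particular, one exists if and only if this set is nonempty.*

3. *Suppose that the value in (5) is finite, as it is whenever a variational density exists, and let $(\bar\mu,\bar\lambda)$ be any minimizer. If $\bar\lambda>0$, the variational densities are exactly the elements*

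$$
\bar p\in\partial\mathcal V\big(\bar\lambda^{-1}(M_N-\bar\mu)\big)\cap\{p\in\mathcal L\mid\mathbb E[p]=1\}\tag{6}
$$

*that satisfy $\Phi(\bar p)=\varepsilon$. If $\bar\lambda=0$, they are exactly the elements of $\mathfrak D_\varepsilon$ that attain the supremum defining $(0\Phi)^*(M_N-\bar\mu)$.*

JKS state the inclusion (6). Part 3 adds its exact converse and the case $\bar\lambda=0$, in which (6) is undefined.

**Proof.** Write $X=M_N$.

*Part 1.* For $\lambda\in\mathbb R$, set $G(\lambda)\triangleq\sup_{(p,s)\in K}\{\mathbb E[pX]-\lambda s\}$. By Lemma 1(1), $K$ contains $(1,s)$ for all $s\ge0$, and $s\ge0$ on $K$. Hence $G(\lambda)=+\infty$ for $\lambda<0$, and $G$ is nonincreasing.

Apply Lemma 2 on $K$ with $f=\mathbb E[pX]$ and $g=s-\varepsilon$, which has opposite signs at $(1,0)$ and $(1,2\varepsilon)$. This gives

$$
\sup_{p\in\mathfrak D_\varepsilon}\mathbb E[pX]=\min_{\lambda\ge0}\{\lambda\varepsilon+G(\lambda)\}.\tag{7}
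$$

For $\lambda\ge0$, apply Lemma 2 on $\operatorname{epi}\Phi$ with $f=\mathbb E[pX]-\lambda s$ and $g=\mathbb E[p]-1$, which takes both signs by Lemma 1(2). Since $s=\Phi(p)$ is a best choice of $s$, this gives

$$
G(\lambda)=\min_{\mu\in\mathbb R}\{\mu+(\lambda\Phi)^*(X-\mu)\}.\tag{8}
$$

Together, (7) and (8) are the second equality in (5), including attainment.

By (3) and (8), $G(\lambda)=\lambda\mathcal R(\lambda^{-1}X)$ for $\lambda>0$. Omitting $\lambda=0$ from (7) does not change the infimum, because $\lambda\varepsilon+G(\lambda)\le\lambda\varepsilon+G(0)\to G(0)$ as $\lambda\downarrow0$. This is the first equality in (5).

*Part 2.* By Part 1, it suffices to show that

$$
p\in\partial\mathcal R^\varepsilon(X)\cap\mathcal L
\quad\iff\quad
p\in\mathfrak D_\varepsilon\ \text{ and }\ \mathbb E[pX]\ge\mathcal R^\varepsilon(X).\tag{9}
$$

Part 1 holds for every payoff, so $\mathcal R^\varepsilon$ is subadditive and dominates $Y\mapsto\mathbb E[pY]$ for each $p\in\mathfrak D_\varepsilon$. The right side of (9) therefore gives $\mathcal R^\varepsilon(Y)\ge\mathbb E[pY]\ge\mathcal R^\varepsilon(X)+\mathbb E[p(Y-X)]$, which is (4).

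Conversely, (4) with $Y=0$ gives $\mathbb E[pX]\ge\mathcal R^\varepsilon(X)$, so $\mathcal R^\varepsilon(X)$ is finite. With $Y=X+Z$, it gives

$$
\mathbb E[pZ]\le\mathcal R^\varepsilon(X+Z)-\mathcal R^\varepsilon(X)\le\mathcal R^\varepsilon(Z)\le\varepsilon+\mathcal R(Z)\qquad\forall\,Z\in\mathcal M.
$$

Hence $p\in\mathfrak D_\varepsilon$ by Lemma 1(3).

*Part 3.* For $p\in\mathfrak D_\varepsilon$, (5) and $\mathbb E[p]=1$ yield

$$
\mathcal R^\varepsilon(X)-\mathbb E[pX]
=\bar\lambda\big[\varepsilon-\Phi(p)\big]
+\big[(\bar\lambda\Phi)^*(X-\bar\mu)+\bar\lambda\Phi(p)-\mathbb E[p(X-\bar\mu)]\big].
$$

Both terms are nonnegative, so $p$ is optimal exactly when both vanish. For $\bar\lambda=0$, this is the claim.

For $\bar\lambda>0$, put $\bar Z=\bar\lambda^{-1}(X-\bar\mu)$. The first term vanishes exactly when $\Phi(p)=\varepsilon$. By (3), the second vanishes exactly when $\Phi(p)=\mathbb E[p\bar Z]-\mathcal V(\bar Z)$. By the definition of $\Phi$, this says that $p\in\partial\mathcal V(\bar Z)$. Finally, any $p\in\mathcal L$ with $\mathbb E[p]=1$ and $\Phi(p)=\varepsilon$ lies in $\mathfrak D_\varepsilon$ by Lemma 1(1). ∎

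### 3.2 The Penalized Problem and the Large-Data Limit

Equation (8) also yields the existence theorem for (1) in Section 3.1 of JKS.

**Corollary 4 (Existence for GVI).** *For $\sigma>0$, the value of (1) is $\sigma\mathcal R(\sigma^{-1}M_N)$, and its solution set is $\partial\mathcal R(\sigma^{-1}M_N)\cap\mathcal L$. The infimum defining $\mathcal R$ is always attained.*

**Proof.** Put $X=\sigma^{-1}M_N$. Equations (3) and (8) with $\lambda=1$ give attainment and

$$
\mathcal R(X)=\sup_{p\in\mathfrak D}\{\mathbb E[pX]-\Phi(p)\}.
$$

If this value is infinite, both sets are empty. Otherwise, $p$ solves (1) exactly when $(p,\ \mathbb E[pX]-\mathcal R(X))\in K$. By Lemma 1(3), this is (4) for $F=\mathcal R$. ∎

JKS prove the consistency of CGVI through slice convergence, graph convergence of subdifferentials and maximal monotonicity. One can instead pass to the limit in (9). We state the result deterministically; the almost sure version follows by applying it outside a null set.

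**Theorem 5 (Asymptotic Consistency; JKS).** *Suppose that $\mathcal M$ is a Banach space, that $\mathcal L\subseteq\mathcal M^*$, and that $\mathcal R$ is finite on $\mathcal M$. Let $\varepsilon_N\to\varepsilon$ in $[0,\infty)$, let $M_N\to M_\star$ in norm, and let $p_N\in\partial\mathcal R^{\varepsilon_N}(M_N)\cap\mathcal L$. Then every $\sigma(\mathcal L,\mathcal M)$-accumulation point $p_\star$ of $\{p_N\}$ belongs to $\partial\mathcal R^\varepsilon(M_\star)\cap\mathcal L$ and maximizes $\mathbb E[pM_\star]$ over $\mathfrak D_\varepsilon$.*

**Proof.** The functional $\mathcal R^0$ is the decreasing limit of $\mathcal R^\delta$ as $\delta\downarrow0$. It is therefore subadditive and dominates $Y\mapsto\mathbb E[pY]$ for $p\in\mathfrak D_0$. So the proof of (9) also applies at tolerance zero.

Fix $b>\sup_N\varepsilon_N$. By Lemma 1(3), the functionals in $\mathfrak D_b$ are pointwise bounded on $\mathcal M$. The uniform boundedness principle gives $c$ with $|\mathbb E[pY]|\le c\|Y\|$ for all $p\in\mathfrak D_b$ and $Y\in\mathcal M$. By (5), $\mathcal R^\delta$ is $c$-Lipschitz for $0<\delta\le b$, and hence for $\delta=0$. Thus (9) and Lemma 1(3) give

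$$
\mathbb E[p_NM_\star]\ge\mathcal R^{\varepsilon_N}(M_\star)-2c\|M_N-M_\star\|,
\qquad
\mathbb E[p_NY]\le\varepsilon_N+\mathcal R(Y)\quad\forall\,Y\in\mathcal M.
$$

The function $\delta\mapsto\mathcal R^\delta(M_\star)$ is finite, and it is an infimum of increasing affine functions. It is therefore continuous on $(0,\infty)$ and smallest at $0$, so $\liminf_N\mathcal R^{\varepsilon_N}(M_\star)\ge\mathcal R^\varepsilon(M_\star)$.

For each $Y$, the number $\mathbb E[p_\star Y]$ is an accumulation point of $\{\mathbb E[p_NY]\}$. It follows that $\mathbb E[p_\star M_\star]\ge\mathcal R^\varepsilon(M_\star)$ and that $\mathbb E[p_\star Y]\le\varepsilon+\mathcal R(Y)$ for all $Y$. Hence $p_\star\in\mathfrak D_\varepsilon$ by Lemma 1(3), and $p_\star$ is a subgradient by (9). It is a maximizer because $\mathcal R^\varepsilon(M_\star)\ge\mathbb E[pM_\star]$ for all $p\in\mathfrak D_\varepsilon$. ∎

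### 3.3 Examples

The following examples show that the qualifications in Theorem 3 cannot be dropped. Unless stated otherwise, $\Pi$ is uniform on $\Theta=\{-1,1\}$ and the payoff is $X(\theta)=\theta$.

#### 3.3.1 Zero Tolerance

Let $\mathcal V(Y)=\mathbb E[e^Y-1]$, which generates the Kullback–Leibler divergence, and let $\varepsilon=0$. Then $\mathfrak D_0=\{1\}$ and the value of (2) is $0$. However, $G(0)=1$ and $G(\lambda)=\lambda\log\cosh(1/\lambda)>0$ for $\lambda>0$. No pair $(\mu,\lambda)$ attains the value $0$ in (5).

The other assertions can also fail. Keep this $\mathcal V$, take $\mathcal L=\mathcal M=L^2$ over an atomless space, and let $X$ be lognormal. Then $\mathbb E[e^{X/\lambda}]=\infty$ for all $\lambda>0$, so $\mathcal R^0(X)=+\infty$ and there are no subgradients at $X$. Yet $p=1$ solves (2), with the finite value $\mathbb E[X]$.

#### 3.3.2 A Zero Multiplier

Return to the two-point space with the same $\mathcal V$, and let $\varepsilon>\log2$. The density $p=1+X$ is optimal and has $\Phi(p)=\log2<\varepsilon$. By Part 3, every minimizer in (5) has $\bar\lambda=0$.

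#### 3.3.3 Subgradients That Are Not Solutions

Let $\mathcal V(Y)=\mathbb E[v(Y)]$ with $v(x)=x+\max\{\tfrac12|x|,\ |x|-\tfrac12\}$, and let $\varepsilon=\tfrac14$. The elements of $\partial\mathcal V(X)$ with mean one are $p_a=1+aX$ for $a\in[\tfrac12,1]$. They satisfy $\mathbb E[p_aX]=a$ and $\Phi(p_a)=a-\tfrac12$.

The objective in (5) equals $\tfrac34$ at $(\mu,\lambda)=(0,1)$, which matches the payoff of the feasible density $p_{3/4}$. So $(0,1)$ is a minimizer. Every $p_a$ satisfies (6), but only $p_{3/4}$ solves (2). The converse in Part 3 therefore needs the condition $\Phi(\bar p)=\varepsilon$.

## 4. Conclusions

The two variables in the CGVI dual come from two affine equations on the epigraph of the divergence. An equation can be removed whenever the convex set has points on both sides of it. A positive tolerance provides such points for $s=\varepsilon$, and risk aversion provides them for $\mathbb E[p]=1$. Once both equations are removed, the existence criterion and the form of the optimal densities follow from the definition of a subgradient.
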